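# The size of the value function under non-uniform setup cost reduction in the economic lot-sizing model without speculative motives

Claude

*Autonomous unpublished manuscript*

## Abstract

If all setup costs in a $T$-period lot-sizing problem are reduced by the same amount, the value function has at most $T$ linear segments. We determine what becomes of this bound, in the model without speculative motives, when every period has its own non-negative rate of reduction. For monotone rates the worst case is exactly $1+T(T-1)/2$. For rates with at most $r$ peaks, $r$ fixed, it is $\Omega(T^{2+\lceil\log_2 r\rceil})$ and $O(T^{2+\lceil\log_2 r\rceil}\log T)$, which gives the exponent for every $r$. For arbitrary rates it is $T^{\Theta(\log T)}$. With time-varying holding costs, the last two lower bounds hold even for an arbitrarily small proportional reduction of setup costs that are arbitrarily close to being equal.

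*Keywords:* Economic lot-sizing; Parametric analysis; Setup cost reduction; Value function; Lower bounds

## 1. Introduction

The economic lot-sizing problem of Wagner and Whitin [1] can be solved in linear time when there are no speculative motives to hold inventory [2–4]. Zangwill [5] studied setup cost reduction in this problem through the *value function*, which gives the optimal cost as a function of the size of the reduction. Van Hoesel and Wagelmans [6] treated the case in which all setup costs fall by the same amount. They showed that successive optimal plans can be chosen to interleave, each with one more setup than the last, and they constructed the value function, which has at most $T$ segments, in $O(T^2)$ time. They also noted a resemblance to a theorem of Murphy and Soyster [7] on the *proportional* reduction of setup costs that are non-increasing over time.

In this paper we ask how far this analysis can be extended. We let the setup cost of period $i$ fall at its own rate $g_i\ge0$, which covers both kinds of reduction. The worst-case number of segments turns out to be governed by the number of peaks of $g_1,\dots,g_T$.

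| Rates | Worst-case number of segments |
|---|---|
| constant [6] | at most $T$ |
| monotone | exactly $1+T(T-1)/2$ |
| at most $r$ peaks, $r$ fixed | $T^{2+\lceil\log_2 r\rceil}$, up to a factor $O(\log T)$ |
| arbitrary | $T^{\Theta(\log T)}$ |

Thus the exponent is 2 for one peak, 3 for two peaks, 4 for three or four peaks, and so on. If holding costs may vary over time, the last two rows hold even when setup costs that differ by at most one percent are reduced proportionally by at most one percent. In particular, no polynomial algorithm can list the value function if "the same amount" is relaxed to "nearly the same amount".

For shortest paths with linearly varying arc lengths in networks with $\nu$ nodes, Gusfield [8] proved an upper bound of $\nu^{O(\log\nu)}$ segments and Carstensen [9] a lower bound of $\nu^{\Omega(\log \nu)}$. See also Mulmuley and Shah [10] and, for planar networks, Gajjar and Radhakrishnan [11]. These lower bounds assign a cost function to each arc separately. In lot-sizing all arc lengths are determined by $O(T)$ numbers, and under a proportional reduction the slopes are moreover tied to the setup costs. We know of no earlier superpolynomial lower bound for setup cost reduction, and of no bound in terms of the number of peaks.

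Section 2 describes the model and gives two lemmas. Section 3 contains the upper bounds and the constructions. In Section 4 we derive the exponents and discuss algorithms and backlogging. Section 5 lists what remains open.

## 2. The lot-sizing problem with period-dependent rates

For $i\in\{1,\dots,T\}$ we use the following notation:

- $d_i\ge 0$: the demand in period $i$, where $d_1>0$;
- $p_i$ and $h_i$: the unit production cost and the unit holding cost in period $i$;
- $f_i-\lambda g_i$: the setup cost in period $i$, where $g_i\ge0$ is the *rate*.

The parameter $\lambda$ ranges over an interval $[0,\Lambda]$, $\Lambda>0$, on which all setup costs are non-negative. The reduction is *proportional* if $g_i=f_i$ for all $i$. Demand must be met without backlogging. We write $d_{ij}=\sum_{t=i}^j d_t$.

Up to an additive constant, the holding costs can be eliminated by using the unit costs $c_i=p_i+\sum_{t\ge i}h_t$ (see [4]). We assume throughout that there are *no speculative motives*, that is, $c_1\ge\dots\ge c_T$.

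A *plan* is a set of production periods that contains period 1. Each production period supplies all demand up to the next one. By the zero-inventory property [1], some plan is an optimal solution. The value function is therefore a minimum of finitely many linear functions of $\lambda$. Distinct plans that are each the unique optimum for some $\lambda$ correspond to distinct segments.

A sequence is *unimodal* if it is first non-decreasing and then non-increasing; either part may be empty. It has *at most $r$ peaks* if it can be cut into at most $r$ unimodal blocks of consecutive terms. We denote by $N(T,r)$ the largest number of segments over all instances with at most $T$ periods whose rates have at most $r$ peaks.

Plans are the paths from 1 to $T+1$ in the network with arc lengths $w(i,j)=f_i+c_id_{i,j-1}$ for $i<j$. These lengths satisfy the Monge inequality (cf. [2])

$$w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad\text{for } i<i'<j<j', \tag{1}$$

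because the two sides differ by $(c_i-c_{i'})d_{j,j'-1}$.

Our upper bounds use nothing else. A *Monge network* has linearly ordered nodes, a first node $u$, a last node $v$, arc lengths $w(i,j)$ for all $i<j$ satisfying (1), and a rate $g_i\ge0$ at each interior node. The cost of a path from $u$ to $v$ is its length minus $\lambda$ times the sum of the rates of its interior nodes. For lot-sizing this omits the term $-\lambda g_1$, which is common to all plans. Deleting nodes or reversing the order gives another Monge network.

Let $I$ be an initial segment of the interior nodes. For any node $y$, let $\Phi_y(\lambda)$ be the least cost of a path from $u$ to $y$ with all intermediate nodes in $I$, where the rates of all its nodes in $I$ are counted. For $y>u$, let $\pi_\lambda(y)$ be the largest $i\in I\cup\{u\}$, $i<y$, that minimizes $\Phi_i(\lambda)+w(i,y)$.

**Lemma 1.** *If the rates are non-decreasing on $I$, then $\pi_\lambda(y)$ is non-decreasing both in $y$ and in $\lambda$.*

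**Proof.** Suppose that $y<y'$ and $i=\pi_\lambda(y')<i'=\pi_\lambda(y)$. Adding (1) to $\Phi_{i'}+w(i',y)\le\Phi_i+w(i,y)$ gives $\Phi_{i'}+w(i',y')\le\Phi_i+w(i,y')$. This contradicts the choice of $i$ and proves monotonicity in $y$.

Define $\gamma_\lambda(u)=0$ and $\gamma_\lambda(i)=g_i+\gamma_\lambda(\pi_\lambda(i))$ for $i\in I$. The rates are non-negative, and both $g$ and $\pi_\lambda$ are non-decreasing on $I$. By induction, $\gamma_\lambda$ is therefore non-decreasing on $I\cup\{u\}$. Away from its breakpoints, $\Phi_i$ has slope $-\gamma_\lambda(i)$. Hence $\Phi_{i'}-\Phi_i$ is non-increasing in $\lambda$ for $i<i'$ in $I\cup\{u\}$. A predecessor that is at least as good as all earlier ones thus remains so when $\lambda$ increases. □

The next lemma is proved by counting the changes in a tournament tree, as is done for kinetic data structures [12].

**Lemma 2.** *Let $H_1,\dots,H_n$ be continuous piecewise linear functions on an open interval. Suppose that the differences $H_{z+1}-H_z$ have $\kappa$ breakpoints in total. Then the interval can be cut at no more than $n-1+2\kappa\lceil\log_2n\rceil$ points so that on each piece one of the functions is minimal throughout.*

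**Proof.** For a set $X$ of consecutive indices, call the smallest index that minimizes $H_z$ over $X$ the *leader* of $X$. Let $e(X)$ count the points at which the leaders immediately to the left and right differ. Let $\kappa(X)$ count the breakpoints of the consecutive differences within $X$. Split $X$ into halves $X'$ and $X''$.

The breakpoints leave at most $\kappa(X)+1$ open intervals. On each of them all differences within $X$ are linear, so a leader of $X$ that has been replaced does not return. It is also a leader of $X'$ or $X''$. If the leaders of the halves change $e'$ and $e''$ times on such an interval, then the leader of $X$ changes at most $e'+e''+1$ times. Allowing one more change at each breakpoint, we get

$$e(X)\le e(X')+e(X'')+2\kappa(X)+1.$$

Repeated halving involves $n-1$ splits on $\lceil\log_2n\rceil$ levels. On each level the numbers $\kappa(X)$ sum to at most $\kappa$. □

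## 3. Parametric analysis

### 3.1. Monotone rates

**Theorem 1.** *If the rates are monotone, the value function has at most $1+T(T-1)/2$ segments. For every $T$ this number is attained by a proportional reduction of decreasing setup costs, with unit demands, zero production costs and time-varying holding costs.*

**Proof.** By reversing the network if necessary, we may assume that the rates are non-decreasing. Let $I$ consist of all interior nodes and put $\pi_\lambda(1)=1$. The iterates $\pi_\lambda^k(T+1)$, $k\ge1$, form an optimal plan, and by Lemma 1 each is non-decreasing in $\lambda$. The sum of $i-1$ over the periods $i$ of this plan therefore increases whenever the plan changes. It is an integer between 0 and $T(T-1)/2$, which proves the upper bound.

Now take $d_i=1$, $p_i=0$, $f_i=g_i=(T+1-i)^2$, $h_i=\eta^i$ and $\Lambda=1$, where $\eta>0$ is small. At $\lambda=0$ the plan $\{1\}$ is the unique optimum. For $1\le a<x\le T$, choose $\lambda$ such that

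$$1-\lambda=\frac{\eta^a}{2(T+1-x)}.$$

Divide all setup and holding costs by $\eta^a$ and let $\eta\to0$. A plan that omits one of the periods $2,\dots,a$ costs at least $1/\eta$. Consider a plan that contains $1,\dots,a$, and let $y$ be its next production period, or $T+1$ if there is none. Apart from a constant, its cost tends to

$$y+\frac{(T+1-y)^2}{2(T+1-x)}$$

plus a positive amount for each production period after $y$. The displayed expression has its unique minimum at $y=x$. Hence $\{1,\dots,a,x\}$ is the unique optimum for small $\eta$. This yields $T(T-1)/2$ further plans. □

The monotone movement of the production periods used here is the property found by Murphy and Soyster [7]. The example shows that in their setting the optimal plans can form the longest chain that this property permits.

### 3.2. An upper bound in terms of the peaks

With even one peak, production periods can move back and forth (see Section 4.1). We therefore count the changes in two shortest path trees, in the spirit of Karp and Orlin [13], and show that each change has a limited effect.

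**Lemma 3.** *A Monge network with $\nu$ nodes and unimodal rates has a value function with $O(\nu^2\log\nu)$ segments.*

**Proof.** We may assume that there is an interior node. Split the interior nodes into an initial segment $I$ with non-decreasing rates and a non-empty remainder $I'$ with non-increasing rates. Let $a$ be the first node of $I'$. Define $\Phi$ and $\pi$ as before.

For $z\in I'\cup\{v\}$, let $\Psi_z(\lambda)$ be the least cost of a path from $z$ to $v$, counting the rates of all its nodes in $I'$. For $z\in I'$, let $\bar\pi_\lambda(z)$ be the smallest optimal successor of $z$. By Lemma 1 for the reversed network, $\bar\pi_\lambda(z)$ is non-decreasing in $z$ and non-increasing in $\lambda$.

Every path has a first node in $I'\cup\{v\}$. The value function is therefore the minimum of $H_z=\Phi_z+\Psi_z$ over these nodes. It suffices to minimize over

$$Z=\{z: a\le z\le\bar\pi_\lambda(a)\}.$$

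To see this, let $s=\bar\pi_\lambda(a)<z$ and $i=\pi_\lambda(z)$, so that $i<a<s<z$. Adding (1) to $w(a,s)+\Psi_s\le w(a,z)+\Psi_z$ gives $w(i,s)+\Psi_s\le w(i,z)+\Psi_z$. Hence $H_s\le H_z$.

Call a jump of $\pi_\lambda(y)$ or $\bar\pi_\lambda(y)$, as a function of $\lambda$, a *pivot* at $y$. By monotonicity there are at most $2\nu^2$ pivots. The jumps of $\bar\pi_\lambda(a)$ cut the parameter axis into at most $\nu$ open intervals, which we call *phases*. Within a phase $Z$ is fixed.

The $\pi$-path and the $\bar\pi$-path of $z$ are obtained by iterating these maps from $z$. We claim that, for fixed $\lambda$ and $y$, the nodes $z\in Z$ whose $\pi$-path contains $y$ form at most two runs of consecutive nodes, and that the same holds for $\bar\pi$.

Let the *depth* of a node be the number of arcs of its $\pi$-path. Since $\pi_\lambda$ is non-decreasing, so is the depth. Every $z\in Z$ satisfies $\pi_\lambda(z)<a\le z$, so its depth equals that of $a$ or exceeds it by one. Thus $Z$ consists of at most two runs of constant depth. On each run, the node of a given depth on the $\pi$-path of $z$ is non-decreasing in $z$. The nodes $z$ for which it equals $y$ are therefore consecutive. For $\bar\pi$, the number of arcs from $z$ to $v$ is non-increasing in $z$ and falls by exactly one from $a$ to $\bar\pi_\lambda(a)$. The same argument applies, and the claim follows.

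Consider the pivots that occur at one parameter value inside a phase, and take the paths immediately before this value. Say that a pivot at $y$ *separates* two neighbours $z,z'\in Z$ if exactly one of their paths of the corresponding type contains $y$. By the claim, a pivot separates at most four pairs.

Suppose that none of these pivots separates $z$ and $z'$. If their $\pi$-paths contain no node with a $\pi$-pivot, they do not change. Otherwise both reach the same first such node $y$. Their parts up to $y$ do not change, and from $y$ on they coincide, both before and after the pivots. In either case $\Phi_{z'}-\Phi_z$ has no breakpoint at this parameter value. The same is true of $\Psi_{z'}-\Psi_z$.

In a phase with $P$ pivots, Lemma 2 therefore applies to the functions $H_z$, $z\in Z$, with $\kappa\le4P$. Over all phases it produces $O(\nu^2\log\nu)$ cuts. If we also cut at every pivot, the value function is linear on each piece. □

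**Theorem 2.** *If a Monge network has $\nu$ nodes and its rates have at most $r$ peaks, then its value function has $O\big((2\nu)^{\lceil\log_2r\rceil}\nu^2\log\nu\big)$ segments. The implied constant is absolute.*

**Proof.** We apply Gusfield's halving argument [8] to the blocks. Cut the interior nodes into $2^{\lceil\log_2 r\rceil}$ unimodal blocks, some of which may be empty. For a union $X$ of consecutive blocks and nodes $y<y'$, let $W(y,y';X)$ be the value function of the subnetwork on $y$, $y'$ and the nodes of $X$ between them.

Split $X$ into its first half $X'$ and its second half $X''$, with equally many blocks. Classifying paths by their first interior node in $X''$, we obtain

$$W(y,y';X)=\min\Big\{W(y,y';X'),\ \min_{z\in X'',\,y<z<y'}\big[W(y,z;X')-\lambda g_z+W(z,y';X'')\big]\Big\}. \tag{2}$$

A sum or minimum of concave piecewise linear functions has at most as many segments as these functions have together. Doubling the number of blocks thus multiplies the bound by at most $2\nu$. Lemma 3 covers a single block. □

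### 3.3. A lower bound with the same exponent

**Theorem 3.** *Let $m\ge1$ and $n\ge2$ be integers and let $0<\varepsilon<1$. There is an instance with $T=2^m(4mn+1)+1$ periods, zero production costs, and positive demands and holding costs, such that*

- *the rates are positive, lie within a factor $1+\varepsilon$ of each other, and have at most $\lfloor2^{m-2}\rfloor+1$ peaks;*
- *there are $n^{m+1}$ plans, all with $2^m+1$ setups, each of which is the unique optimum for some $\lambda\in[0,\Lambda]$.*

*In addition, either one of the following can be required:*

(a) *the reduction is proportional and $\Lambda=\varepsilon$;*

(b) *$h_i=1$ for all $i$.*

We first construct a quadratic function of $2^m$ integer variables that has $n^{m+1}$ different minimizers as a parameter $\mu$ varies. The variables will then become the positions of the setups.

The construction borrows an idea from [9–11]. Each level of a recursion extracts one more digit of the parameter, and the digits found so far appear as the cost of shifting the starting point. The recursion in [10,11] uses three copies of the previous level. To match Theorem 2 we can afford only two. (Path sequences of the corresponding length appear in [11, Theorem 6], but without costs that make them optimal.) We also carry two signs through the recursion, which lets us control the number of peaks.

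Put

$$b=4n,\qquad B=2mn,\qquad K=4(B+1).$$

For $0\le k\le m$ and $\sigma,\tau\in\{+1,-1\}$ we define a function $A_k^{\sigma,\tau}(x;\mu)$ of $x=(x_1,\dots,x_{2^k})$. Let $A_0^{\sigma,\tau}=0$. For $k\ge1$, split $x$ into halves $x'$ and $x''$. Let $y$ be the last entry of $x'$ and $z$ the first entry of $x''$, and set

$$\begin{aligned}
A_k^{\sigma,\tau}(x;\mu)={}&b(K-\sigma\tau)\,A_{k-1}^{-\tau,+}(x';\mu/b)+bK\,A_{k-1}^{\tau,-}(x'';\mu/b)\\
&+\tfrac K2(z-y)^2+\sigma\tau\,y(z-y)-\tau K\mu\,(z-x_1).
\end{aligned}\tag{3}$$

Given digits $\rho_1,\dots,\rho_{m+1}\in\{0,\dots,n-1\}$, put $J_0=0$ and $J_k=bJ_{k-1}+\rho_k$. Let $\Delta_0^\tau$ be the empty sequence and let

$$\Delta_k^\tau=(\Delta_{k-1}^+,\ \tau\rho_k,\ \Delta_{k-1}^-).$$

Finally, let $E_k^\tau(x)$ be the $\ell_1$-distance between $\Delta_k^\tau$ and the sequence of increments $(x_2-x_1,\dots,x_{2^k}-x_{2^k-1})$.

**Lemma 4.** *If $|\mu-J_k|\le\frac14$, then there is a number $C$, independent of $x$, such that all $x\in\{-B,\dots,B\}^{2^k}$ satisfy*

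$$A_k^{\sigma,\tau}(x;\mu)\ge C+\sigma J_kx_1+E_k^\tau(x),$$

*with equality whenever $E_k^\tau(x)=0$.*

**Proof.** For $k=0$ take $C=0$. Let $k\ge1$ and write $\theta=\mu-bJ_{k-1}=\rho_k+\eta$, where $|\eta|\le\frac14$. Then $|\theta|\le n$, so $|\mu/b-J_{k-1}|\le\frac14$, and the induction hypothesis applies to both halves. Put $E'=E_{k-1}^+(x')$ and $E''=E_{k-1}^-(x'')$. From (3) we obtain

$$\begin{aligned}
A_k^{\sigma,\tau}(x;\mu)\ge{}&C'+\sigma bJ_{k-1}x_1-\tau K\theta(z-x_1)+\tfrac K2(z-y)^2+\sigma\tau\,y(z-y)\\
&+b(K-\sigma\tau)E'+bKE'',
\end{aligned}$$

where $C'$ does not depend on $x$, and equality holds if $E'=E''=0$.

Write $z-y=\tau\rho_k+e$ and $y-x_1=S+e'$, where $S$ is the sum of the entries of $\Delta_{k-1}^+$. Then $|e'|\le E'$ and $E_k^\tau(x)=E'+|e|+E''$. After this substitution the right-hand side becomes

$$C+\sigma J_kx_1+\Big[\tfrac K2e^2-\tau K\eta e+\sigma\tau ye\Big]+\Big[(\sigma\rho_k-\tau K\theta)e'+b(K-\sigma\tau)E'\Big]+bKE'',$$

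with $C$ independent of $x$. Since $e$ is an integer, the first bracket is at least $(K/2-K/4-B)|e|=|e|$. The second is at least

$$\big(b(K-1)-(K+1)n\big)E'=(3K-5)nE'\ge E'.$$

The last term is at least $E''$. All three vanish if $E_k^\tau(x)=0$. □

Let $L=2^m$ and define

$$Q(x;\mu)=bA_m^{+,-}(x;\mu/b)+\tfrac12x_1^2-\mu x_1\qquad\text{for } x\in\{-B,\dots,B\}^L.$$

**Lemma 5.** *There are $n^{m+1}$ vectors, each of which is the unique minimizer of $Q$ for some $\mu\in[0,b^{m+1}]$. Furthermore,*

$$Q(x;\mu)=\sum_{t=1}^Lq_tx_t^2-\sum_{t=1}^{L-1}\beta_tx_tx_{t+1}-\mu\sum_{t=1}^L\ell_tx_t \tag{4}$$

*with all $q_t,\beta_t>0$. The signs of $\ell_1,\dots,\ell_L$ are $(+,-)$ if $m=1$. If $m\ge2$, they consist of $2^{m-2}$ repetitions of $(-,+,+,-)$.*

**Proof.** Choose any digits and let $\mu=J_{m+1}$. Then $|\mu/b-J_m|\le\frac14$, and Lemma 4 gives

$$Q(x;\mu)\ge\text{constant}+bE_m^-(x)+\tfrac12(x_1-\rho_{m+1})^2,$$

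with equality if $E_m^-(x)=0$. So the vector with first entry $\rho_{m+1}$ and increments $\Delta_m^-$ is the unique minimizer, provided that it lies in the domain.

By induction on $k\ge1$, the entries of $\Delta_k^\tau$ sum to $\tau\rho_k$, because the sums of $\Delta_{k-1}^+$ and $\Delta_{k-1}^-$ cancel. A second induction shows that the partial sums of $\Delta_k^\tau$ are at most $(2k-1)n$ in absolute value. The entries of our vector are thus at most $2mn=B$ in absolute value. The vector determines all the digits, so there are $n^{m+1}$ different minimizers.

When (3) is unfolded, each pair $(y,z)=(x_t,x_{t+1})$ contributes a positive multiple of

$$\tfrac K2(z-y)^2\pm y(z-y)=(\tfrac K2\mp1)y^2-(K\mp1)yz+\tfrac K2z^2.$$

The only other quadratic term of $Q$ is $\frac12x_1^2$. This gives (4) with $q_t,\beta_t>0$.

In $A_1^{\sigma,\tau}$ the coefficients of $-\mu x_1$ and $-\mu x_2$ are $-\tau K$ and $\tau K$. Each further level multiplies such a coefficient by at least $K-1$ and then changes it by at most $K$. It therefore keeps its sign, and its absolute value stays at least $K$. The two halves in (3) have $\tau=+1$ and $\tau=-1$, respectively. So every $A_2^{\sigma,\tau}$ has the pattern $(-,+,+,-)$, and higher levels repeat this pattern. For $m=1$ the pattern of $A_1^{+,-}$ is $(+,-)$. Passing to $Q$ only adds 1 to the first coefficient, which does not change its sign. □

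**Proof of Theorem 3.** Period 1 is followed by $L$ *layers* of $2B+1$ periods each. The periods of layer $t$ are labelled $(t,-B),\dots,(t,B)$ in chronological order. A plan is *regular* if it has exactly one production period $(t,x_t)$ in each layer.

Define a sequence $G_1,\dots,G_T$ that starts at 0, changes by $\ell_t$ at every step within layer $t$, and does not change at the other steps. Its value in period $(t,x)$ is $\ell_tx$ plus a constant depending on $t$. For $m=1$ it is unimodal. For $m\ge2$, period 1 and layer 1 form one unimodal block. The other layers form $2^{m-2}$ blocks, each with signs $(+,+,-,-)$, except that the last has signs $(+,+,-)$. So $G$ has at most $\lfloor2^{m-2}\rfloor+1$ peaks. The rates will be an increasing affine function of $G$.

We will choose the unit cost to be $C_0$ in period 1 and $C_t-\alpha_tx$ in period $(t,x)$. The cumulative demand before period $(t,x)$ will be $D_t+\delta_tx$, and the total demand will be $D_{L+1}$. With the convention $\delta_{L+1}x_{L+1}=0$, the variable cost of a regular plan is

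$$C_0(D_1+\delta_1x_1)+\sum_{t=1}^L(C_t-\alpha_tx_t)(D_{t+1}-D_t+\delta_{t+1}x_{t+1}-\delta_tx_t).$$

Up to a constant, this equals

$$\sum_{t=1}^L\alpha_t\delta_tx_t^2-\sum_{t=1}^{L-1}\alpha_t\delta_{t+1}x_tx_{t+1}+\sum_{t=1}^L\big[\delta_t(C_{t-1}-C_t)-\alpha_t(D_{t+1}-D_t)\big]x_t. \tag{5}$$

In both cases we will show that all optimal plans are regular, and that a regular plan costs $Q(x;\mu)$ plus a term independent of $x$, where $\mu$ runs through $[0,b^{m+1}]$. The theorem then follows from Lemma 5. Below, $R$ is a large integer, and $O(\cdot)$ refers to $R\to\infty$ with $m$, $n$ and $\varepsilon$ fixed.

*Case (a).* Put $\mu_0=b^{m+1}/\varepsilon$ and $\mu=\mu_0\lambda$. Define positive numbers by

$$\delta_1=1,\qquad\alpha_t=q_t/\delta_t,\qquad\delta_{t+1}=\beta_t/\alpha_t.$$

Let $C_L=D_1=R^2$ and

$$C_{t-1}-C_t=\alpha_tR^2,\qquad D_{t+1}-D_t=\delta_tR^2+\mu_0\ell_t/\alpha_t,\qquad f_i=g_i=R^3+\mu_0G_i.$$

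For large $R$ the cumulative demands are strictly increasing, and the unit costs are positive and strictly decreasing. They arise from $p_i=0$ and $h_i=c_i-c_{i+1}>0$, where $c_{T+1}=0$. The numbers $f_i$ are positive and lie within a factor $1+\varepsilon$ of each other.

The quadratic parts of (4) and (5) now agree, and the bracket in (5) equals $-\mu_0\ell_t$. The setup costs $(1-\lambda)f_i$ of a regular plan add $(\mu_0-\mu)\sum_t\ell_tx_t$ and a term independent of $x$. The total is $Q(x;\mu)$ up to such a term.

If a plan has no production period in layer $t$, add $(t,0)$ to it. At least $\delta_tR^2-O(1)$ units become cheaper by at least $\alpha_tR^2-O(1)$ each, while the setup costs $O(R^3)$. If a plan has several production periods in one layer, remove the last of them. Then $O(R^2)$ units become more expensive by $O(1)$ each, while at least $(1-\varepsilon)R^3-O(1)$ is saved. For large $R$, both changes are strict improvements for all $\lambda\in[0,\varepsilon]$. So all optimal plans are regular.

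*Case (b).* Put $\mu=\lambda$ and $\Lambda=b^{m+1}$. With $h_i=1$ and $p_i=0$ we have $\alpha_t=1$, and the numbers $C_t$ do not depend on $R$. Take

$$\delta_1=1,\qquad \delta_{t+1}=\beta_t,\qquad D_1=B+1,\qquad D_{t+1}-D_t=R.$$

Let $g_i$ be $G_i$ plus a constant, independent of $R$, so large that the rates are positive and within a factor $1+\varepsilon$ of each other. Let $f_1=R$, and in period $(t,x)$ let

$$f_{(t,x)}=R\big(x+B+\tfrac12\big)+(q_t-\delta_t)x^2-\delta_t(C_{t-1}-C_t)x.$$

For large $R$, all demands and setup costs are positive. By (5), a regular plan again costs $Q(x;\mu)$ plus a term independent of $x$.

The last demand of each layer is $R+O(1)$, and all other demands are $O(1)$. Hence the setup and holding costs of any plan total $R\sum_ts_t+R+O(1)$. Here $s_t$ is the number of periods for which the last demand of layer $t$ is held, plus the sum of $x+B+\frac12$ over the production periods $(t,x)$ of that layer. If the layer has exactly one production period, then $s_t=2B+\frac12$. Otherwise $s_t\ge2B+1$. For large $R$, all optimal plans are therefore regular. □

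## 4. Theoretical and algorithmic consequences

### 4.1. The exponent

**Theorem 4.** *For every fixed $r\ge1$,*

$$N(T,r)=\Omega\big(T^{2+\lceil\log_2r\rceil}\big)\qquad\text{and}\qquad N(T,r)=O\big(T^{2+\lceil\log_2r\rceil}\log T\big).$$

*Without a restriction on the peaks, $N(T,T)=T^{\Theta(\log T)}$. For every $\varepsilon\in(0,1)$, both lower bounds hold under either restriction (a) or restriction (b) of Theorem 3, with rates within a factor $1+\varepsilon$ of each other.*

**Proof.** The upper bounds follow from Theorem 2 with $\nu\le T+1$. For the lower bounds, apply Theorem 3 with the largest $n$ such that $2^m(4mn+1)+1\le T$.

For fixed $r$, take $m=\lceil\log_2r\rceil+1$. Then $2^{m-2}<r$, so the instance has at most $r$ peaks. Since $n=\Omega(T)$, it has $\Omega(T^{m+1})$ segments.

For unrestricted rates, take $m=\lfloor\frac12\log_2T\rfloor$. Then $n=\Omega(\sqrt T/\log T)$, so $n^{m+1}=T^{\Omega(\log T)}$. □

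**Remark.** The examples also show that the structural results of [6,7] do not carry over. All the plans in Theorem 3 have the same number of setups. When they are listed in order of increasing $\lambda$, the second production period is $(1,\rho_{m+1})$, so it sweeps through the same $n$ periods $n^m$ times. This back-and-forth movement already occurs for a proportional reduction with a single peak.

### 4.2. Computing the value function

The method of Eisner and Severance [14] constructs a value function with $N$ segments by solving $O(N)$ non-parametric problems. For every fixed $r$, the linear time algorithms of [2–4] and Theorem 4 therefore give an $O(T^{3+\lceil\log_2r\rceil}\log T)$ algorithm. From five peaks on, we can come within logarithmic factors of the worst-case output size.

**Theorem 5.** *If the rates have at most $r$ peaks, where $r\ge5$ is fixed, then the segments of the value function can be listed with $O(T^{2+\lceil\log_2r\rceil}\log^2T)$ arithmetic operations and comparisons. No algorithm that lists them has a smaller exponent.*

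**Proof.** Let $j=\lceil\log_2r\rceil\ge3$. We evaluate (2) from the bottom up.

For a single block $X$, the subnetwork of $W(y,y';X)$ is again a lot-sizing network without speculative motives. It is obtained by adding the demand of each omitted period between $y$ and $y'$ to the preceding retained period. By Lemma 3, the Eisner–Severance method finds this function in $O(T^3\log T)$ operations. All blocks and all pairs $(y,y')$ together take $O(T^5\log T)$.

For a union of $2^i$ blocks, $i\ge1$, (2) is a minimum of at most $T$ functions with $O(T^{1+i}\log T)$ segments each. Pairwise merging computes it in $O(T^{2+i}\log^2T)$ operations. We need it for $O(T^2)$ pairs if $i\le j-2$. If $i=j-1$, we need only $O(T)$ pairs, because then $y=1$ or $y'=T+1$. If $i=j$, we need one pair. This gives the stated bound. The last assertion follows from Theorem 4. □

### 4.3. Backlogging

Van Hoesel and Wagelmans [6] asked about extending their analysis to backlogging. For Theorem 4 such an extension holds.

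Let $a(i,t)$ be the unit cost of meeting the demand of period $t$ from production in period $i$, including holding or backlogging costs. Suppose that there are no speculative motives in either direction. This means that $a(i,t)$ is non-increasing in $i$ for $i\le t$ and non-decreasing for $i\ge t$. Each demand is then best served by the nearest production period on one of its two sides.

Add nodes 0 and $T+1$ with prohibitive unit costs, put $f_0=d_0=0$, and define

$$w(i,j)=f_i+\sum_{t=i}^{j-1}d_t\min\{a(i,t),a(j,t)\}.$$

Inequality (1) can be checked for each $t$ separately. For $i\le t<i'$ it follows from $a(j,t)\le a(j',t)$. For $j\le t<j'$ it follows from $a(i',t)\le a(i,t)$. For $i'\le t<j$ both of these inequalities hold, and (1) follows because the minimum of two variables is supermodular.

Theorem 2 therefore applies with $\nu=T+2$. The examples of Theorem 3 remain valid if backlogging is made sufficiently expensive. Hence Theorem 4 also holds for this model.

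## 5. Concluding remarks

The linear bound on the size of the value function depends on the rates being exactly equal. Monotone or unimodal rates keep the size quadratic, up to a logarithmic factor. Every doubling of the number of peaks then raises the worst-case exponent by one, however small the differences between the rates.

Two questions remain open. The first is whether the factor $\log T$ in Theorem 4 is needed; it enters only through Lemma 2. The second concerns proportional reduction with a constant holding cost. Theorem 3 imposes these two restrictions separately, and its proportional instances have strongly varying holding costs. We do not know the worst case when both are imposed together.

## References

[1] H.M. Wagner, T.M. Whitin, Dynamic version of the economic lot size model, Management Science 5 (1958) 89–96.

[2] A. Aggarwal, J.K. Park, Improved algorithms for economic lot size problems, Operations Research 41 (1993) 549–571.

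[3] A. Federgruen, M. Tzur, A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time, Management Science 37 (1991) 909–925.

[4] A. Wagelmans, S. van Hoesel, A. Kolen, Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case, Operations Research 40 (1992) S145–S156.

[5] W.I. Zangwill, From EOQ towards ZI, Management Science 33 (1987) 1209–1223.

[6] C.P.M. van Hoesel, A.P.M. Wagelmans, Parametric analysis of setup cost in the economic lot-sizing model without speculative motives, International Journal of Production Economics 66 (2000) 13–22.

[7] F.H. Murphy, A.L. Soyster, Sensitivity analysis of the costs in the dynamic lot size model, AIIE Transactions 11 (1979) 245–249.

[8] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. thesis, University of California, Berkeley, 1980.

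[9] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

[10] K. Mulmuley, P. Shah, A lower bound for the shortest path problem, Journal of Computer and System Sciences 63 (2001) 253–267.

[11] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, Proceedings of the 60th IEEE Symposium on Foundations of Computer Science, 2019; arXiv:1811.05115.

[12] J. Basch, L.J. Guibas, J. Hershberger, Data structures for mobile data, Journal of Algorithms 31 (1999) 1–28.

[13] R.M. Karp, J.B. Orlin, Parametric shortest path algorithms with an application to cyclic staffing, Discrete Applied Mathematics 3 (1981) 37–45.

[14] M.J. Eisner, D.G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, Journal of the Association for Computing Machinery 23 (1976) 619–635.
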